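# Exact Minimax Constants for Posterior Contraction in Gaussian Regression on a Grid, and the Efficiency of Matérn and Confluent Hypergeometric Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rescaled Matérn and Confluent Hypergeometric (CH) priors attain the minimax contraction rate for $\eta$-regular regression functions, so only the constant can be improved. We determine the best constant for Gaussian regression on a regular grid in $[0,1]^d$ with known noise variance. The truth ranges over a Sobolev ball and has Hölder norm at most $\log n$. Over all priors, the minimax constant for the posterior squared error is $(1+1/\gamma)^\gamma$ times Pinsker's constant, where $\gamma=2\eta/(2\eta+d)$. For any smaller constant, every prior has a truth at which the corresponding ball receives exponentially small expected posterior mass. An explicit hierarchical prior, built from a Matérn covariance of smoothness $v$, attains the constant for all Sobolev radii and all $\eta\le v+d/2$ simultaneously. In the same range, with $v$ fixed and the other parameters tuned deterministically, neither the Matérn nor the CH class attains it, and we compute the Matérn efficiency exactly. The CH class gains nothing over the Matérn class when $\eta>d$. When $\eta\le d/2$, a long-range dependent CH prior is strictly more efficient than the Matérn priors of every fixed smoothness, by a factor in sample size that diverges as $\eta\to0$.

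## 1. Introduction

A Gaussian process prior for a regression function is usually judged by the rate at which its posterior contracts. That rate depends on how the regularity of the process compares with that of the truth, and a mismatch can be repaired by changing the lengthscale (van der Vaart and van Zanten, 2007, 2009, 2011). Fang and Bhadra (2023) carry out this repair for the Matérn covariance

$$M(h)=\sigma^2\frac{2^{1-v}}{\Gamma(v)}\Big(\frac{\sqrt{2v}\,h}{\phi}\Big)^vK_v\Big(\frac{\sqrt{2v}\,h}{\phi}\Big)$$

and for the CH covariance of Ma and Bhadra (2023),

$$C(h)=\frac{\sigma^2\Gamma(v+\alpha)}{\Gamma(v)\Gamma(\alpha)}\int_0^\infty e^{-vuh^2/\beta^2}u^{\alpha-1}(1+u)^{-v-\alpha}\,du,$$

which decays like $h^{-2\alpha}$. For an $\eta$-regular truth $w_0$, with $v\ge\eta$ and $\alpha>d/2+1$, they choose $\phi$ or $\beta$ so that

$$E_{w_0}\int\|w-w_0\|_n^2\,d\Pi_n(w\mid Y)\lesssim n^{-2\eta/(2\eta+d)}.\tag{1}$$

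The exponent is optimal and is the same for both classes. Their simulations nevertheless favor the CH class when the truth is rough. This raises two questions. How small can any prior make the constant in (1)? And does the constant separate the two classes?

For point estimators the optimal constant is due to Pinsker (1980), and in regression to Nussbaum (1985). It can be attained adaptively (Efroimovich and Pinsker, 1984), and Carter, Eagleson and Silverman (1992) compare it with the performance of smoothing splines.

For posterior distributions over smoothness classes, the results we know concern rates. Castillo (2008) and Rousseau and Szabó (2017) give lower bounds for specified families of priors. Hoffmann, Rousseau and Schmidt-Hieber (2015) bound, for arbitrary priors, how fast the posterior mass outside a ball can vanish. Gao and Zhou (2016) obtain adaptation without logarithmic factors. Rescaled Matérn priors are studied further by Szabó, Hadji and van der Vaart (2023) and Sanz-Alonso (2026). For sparse normal means, Song (2020) shows that posterior contraction can approach the minimax constant for estimation.

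We show that this is impossible over Sobolev balls. On a regular grid with known noise variance, every posterior loses a factor $(1+1/\gamma)^\gamma\in(1,2)$ against Pinsker's constant, and this factor is exact. We then measure deterministically tuned Matérn and CH priors against this benchmark. The constant does separate the two classes for rough truths, but only if $\alpha$ is taken below the range covered by (1).

Section 2 fixes the setting. Section 3 gives the lower bound, the adaptive prior and the two efficiency theorems. Section 4 lists what remains open. Proofs are in Appendix A, and two ancillary lemmas are in Appendix B.

## 2. Preliminaries

### 2.1. Notation and Balls of $\eta$-regular Functions

Fix $\eta,L>0$ and let $\mathcal T=[0,1]^d$. Write $d\bar\lambda=(2\pi)^{-d}d\lambda$, and let $\omega$ be the $d\bar\lambda$-measure of the unit ball. Put

$$\hat f(\lambda)=\int f(x)e^{-i\langle\lambda,x\rangle}dx,\qquad \|f\|_{H^\eta}^2=\int(1+|\lambda|^2)^\eta|\hat f|^2\,d\bar\lambda .$$

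Our parameter set is

$$\mathcal W_n=\big\{f|_{\mathcal T}:\ \|f\|_{H^\eta(\mathbb R^d)}\le L,\ \|f\|_{C^\eta(\mathbb R^d)}\le\log n\big\}.$$

The Hölder bound serves only to control point evaluations, and every fixed $f\in C^\eta(\mathbb R^d)$ satisfies it eventually. Throughout,

$$N=n^{1/(2\eta+d)},\qquad\varepsilon_n=N^{-\eta},\qquad\gamma=\frac{2\eta}{2\eta+d},\qquad b=v+\frac d2,\qquad p=2b.$$

Thus $n\varepsilon_n^2=N^d$. The symbol $\preceq$ denotes the order on symmetric matrices.

### 2.2. Regression with Fixed Design and Pinsker's Constant

Let $n=m^d$, and let $x_1,\dots,x_n$ enumerate $\{1/m,\dots,1\}^d$. We observe $Y_j=w_0(x_j)+Z_j$, with independent standard normal errors. Functions are identified with their vectors of values on the grid, and $\langle u,u'\rangle_n=n^{-1}\sum_ju_ju_j'$. The worst case of the left side of (1) is

$$R_n(\Pi)=\sup_{w_0\in\mathcal W_n}E_{w_0}\int\|w-w_0\|_n^2\,d\Pi(w\mid Y).$$

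For $J>0$ define

$$\mathcal C(J)=\min_{\rho>0}\{L^2\rho^{-2\eta}+\omega J\rho^d\}=\Big(\frac{L^2}{1-\gamma}\Big)^{1-\gamma}\Big(\frac{\omega J}{\gamma}\Big)^{\gamma}.$$

With Pinsker's weights $q_*(r)=(1-r^\eta)_+$, set

$$J_P=\int_0^1q_*^2\,d(r^d)=\frac{2\eta^2}{(\eta+d)(2\eta+d)},\qquad J_*=\int_0^1(q_*+q_*^2)\,d(r^d)=\frac{\eta(4\eta+d)}{(\eta+d)(2\eta+d)}.$$

Pinsker's constant is $\mathcal C(J_P)$. The constant of this paper is

$$C_*=\mathcal C(J_*)=(1+1/\gamma)^\gamma\,\mathcal C(J_P).$$

### 2.3. Spectral Profiles of Matérn and CH Priors

For an even integrable function $F\ge0$, let $T(F)$ be the matrix with entries $n^{-1}\int F(\lambda)e^{i\langle\lambda,x_j-x_k\rangle}d\bar\lambda$. The spectral densities of both classes are recorded in Appendix B of Fang and Bhadra (2023). They show that the prior covariance matrix is $K=T(F_n)$, where

$$F_n(\lambda)=G_n(|\lambda|/N),\qquad G_n(r)=\tau_n\,E(r^2+X_n)^{-b}.\tag{2}$$

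- In the Matérn class, $X_n=2v/(\phi N)^2$ is constant and $\tau_n=c_{v,d}\,\sigma^2nN^{-p}\phi^{-2v}$.
- In the CH class, $X_n$ is gamma with shape $v+\alpha$ and scale $4v/(\beta N)^2$, and $\tau_n=c_{v,d,\alpha}\,\sigma^2nN^{-p}\beta^{-2v}$.

We call $G_n$ the profile of the prior. It is decreasing, while $r^pG_n(r)$ is increasing.

Let $\psi(x)=\frac{x}{1+x}+\big(\frac{x}{1+x}\big)^2$, which is increasing and concave on $[0,\infty)$. By Gaussian conjugacy,

$$E_{w_0}\int\|w-w_0\|_n^2\,d\Pi(w\mid Y)=\|(I+K)^{-1}w_0\|_n^2+n^{-1}\operatorname{tr}\psi(K).\tag{3}$$

The corresponding functionals of a profile are

$$B(G)=\sup_{r>0}\frac{r^{-\eta}}{1+G(r)},\qquad V(G)=\int_0^\infty\psi(G(r))\,d(r^d),\qquad J(G)=B(G)^{d/\eta}V(G).$$

Minimizing $L^2B^2+\omega V$ over the dilations $G(\cdot/\rho)$ gives $\mathcal C(J(G))$. Both classes of profiles are closed under dilation.

## 3. Exact Constants for Posterior Contraction

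### 3.1. A Lower Bound for All Priors

In a Gaussian location model, the posterior covariance is the derivative of the posterior mean (Hatsell and Nolte, 1971). By Stein's (1981) identity, the spread of a posterior is therefore tied to the correlation of its mean with the noise. Leung and Barron (2006) use this relation for upper bounds. The first lemma rests on an exponential version of it, obtained from an exchangeable pair.

**Lemma 3.1.** *For all $g,\delta>0$ there are $c,C>0$ with the following property. Let $\theta\sim N(0,H)$ in $\mathbb R^D$, with $H\preceq gI$, and let $Y\mid\theta\sim N(\theta,I)$. Given $(\theta,Y)$, draw $w$ from the posterior $\Pi(\cdot\mid Y)$ of an arbitrary prior $\Pi$. Then*

$$P\Big(|w-\theta|^2\le2D-\tfrac94\operatorname{tr}(I+H)^{-1}-\delta D\Big)\le Ce^{-cD}.$$

As in Pinsker's argument, we apply the lemma to a least favorable Gaussian truth.

**Theorem 3.2.** *Let $\eta,L>0$ and $0<M<\sqrt{C_*}$. There is $c>0$ such that, for all sufficiently large $n$ and every prior $\Pi$,*

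$$\inf_{w_0\in\mathcal W_n}E_{w_0}\Pi\big(\|w-w_0\|_n\le M\varepsilon_n\mid Y\big)\le e^{-cn\varepsilon_n^2}.$$

*Consequently $\liminf_n\varepsilon_n^{-2}\inf_\Pi R_n(\Pi)\ge C_*$.*

The prior may be non-Gaussian or hierarchical, and it may depend on $n$, $\eta$ and $L$. It may not depend on the data.

### 3.2. Adaptive Attainment of the Constant

Let $e_1,\dots,e_n$ be eigenvectors of the Matérn covariance matrix with smoothness $v$ and $\phi=\sqrt{2v}$. Take them orthonormal for $\langle\cdot,\cdot\rangle_n$ and ordered by decreasing eigenvalue. Write $w=n^{-1/2}\sum_j\theta_je_j$. Values off the grid play no role and may be interpolated.

Partition $\{1,\dots,n\}$ into consecutive blocks starting at $j_1=1$ and $j_{l+1}=\lceil(1+1/\log n)j_l\rceil$. There are $O(\log^2n)$ blocks. Under the prior $\Pi_n^*$ the blocks are independent, and a block of size $k$ has the law

$$\theta\mid q\sim N\Big(0,\frac q{1-q}I_k\Big),\qquad q\sim\mathrm{Beta}(1,1+k/4).\tag{4}$$

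Blocks of this kind are standard in sharp adaptive estimation (Cavalier and Tsybakov, 2001), and block priors appear in Gao and Zhou (2016). Beta priors on a shrinkage weight go back to Strawderman (1971). The essential choice here is the exponent $k/4$. It makes the posterior imitate the minimizer in

$$\Phi(a)=\min_{0\le q\le1}\{(1-q)^2a+q+q^2\},\qquad\text{namely}\qquad q_0(a)=\Big(1-\frac3{2(1+a)}\Big)_+.$$

This shrinks more than the weight $a/(1+a)$ that is best for point estimation.

**Lemma 3.3.** *Let $y\sim N(\theta_0,I_k)$, $a=|\theta_0|^2/k$ and $q_0=q_0(a)$. A posterior draw under (4) can be written as $q_0y+\sqrt{q_0}\,\xi+\Delta$, where $\xi\sim N(0,I_k)$ is independent of $y$ and, for an absolute constant $C$,*

$$E|\Delta|^2\le C\big(1+\sqrt k\,\mathbf 1\{a>1/4\}\big).$$

**Theorem 3.4.** *Fix $v>0$. For every $L>0$ and $0<\eta\le v+d/2$, we have $\varepsilon_n^{-2}R_n(\Pi_n^*)\to C_*$. Moreover, for every $M>\sqrt{C_*}$,*

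$$\sup_{w_0\in\mathcal W_n}E_{w_0}\Pi_n^*\big(\|w-w_0\|_n>M\varepsilon_n\mid Y\big)\to0.$$

The prior uses neither $\eta$ nor $L$. Since $v$ is arbitrary, Theorems 3.2 and 3.4 identify $\sqrt{C_*}\,\varepsilon_n$ as the exact minimax contraction radius for every $\eta>0$.

### 3.3. Efficiency of the Rescaled Matérn Class

Define the efficiency of a sequence of priors as

$$\limsup_n\{C_*\varepsilon_n^2/R_n(\Pi_n)\}^{1/\gamma}.$$

It is the fraction of the sample that an optimal prior needs to reach the same risk. For fixed $v$, let $e_M(v)$ be the supremum of the efficiency over Matérn priors with deterministic parameters $(\sigma_n^2,\phi_n)$. Define $e_{CH}(v)$ in the same way, over $(\sigma_n^2,\alpha_n,\beta_n)$. The parameters may depend on $\eta$ and $L$, and may tend to zero or infinity at any speed.

The next two lemmas reduce both quantities to the functional $J$.

**Lemma 3.5.** *Consider priors of the form (2), and suppose that $\varepsilon_n^{-2}R_n\to\bar R<\infty$ along a subsequence. Along a further subsequence, $G_n$ converges locally uniformly on $(0,\infty)$ to a positive finite function $G$, and*

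$$\bar R\ge\mathcal C(J(G)),\qquad G_n(1/N)/G_n(1)\gtrsim N^\eta.$$

**Lemma 3.6.** *Let the profiles (2) have $\tau_n$ bounded and converge pointwise to $G$. Suppose that $r^{-2\eta}=g(G(r))$ for a positive, increasing, concave function $g$ on $(0,\infty)$. Suppose also that for each $a>0$, uniformly in $r>0$,*

$$(r^2+N^{-2})^{-\eta}\le(1+o(1))\max\{g(G_n(r)),\,aG_n(r)\}.\tag{5}$$

*Then $\limsup_n\varepsilon_n^{-2}R_n\le L^2B(G)^2+\omega V(G)$. Condition (5) holds whenever $G_n(r)\ge(1-o(1))\,G(\sqrt{r^2+N^{-2}})$ uniformly in $r$.*

For the Matérn class, the only limits allowed by Lemma 3.5 are pure powers. This leads to a closed formula.

**Theorem 3.7.** *Let $0<\eta\le v+d/2$, $s=d/(2v+d)$ and $t=\eta/(2v+d)$. Then*

$$e_M(v)=\frac{J_*}{J_v}<1,\qquad J_v=\{t^t(1-t)^{1-t}\}^{d/\eta}\,\frac{(2-s)\pi s}{\sin\pi s}.$$

*If $v\ge\eta$, this efficiency is attained with $\sigma^2$ fixed and $\phi=c\,n^{-(v-\eta)/((2\eta+d)v)}$, for a suitable $c$. If $\eta\le d/2$, then $\sup_{v>0}e_M(v)\le6/\log(d/\eta)$.*

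Thus the rescaling of Fang and Bhadra, with the right multiplier, cannot be improved within the Matérn class of the same smoothness. For $d=1$ and $\eta=1/2$, its efficiency is about $0.65$, $0.50$ and $0.37$ at $v=1/2$, $2$ and $5$, respectively.

### 3.4. Efficiency of the Rescaled CH Class

When $\alpha<d/2$, the CH spectral density has a pole at the origin. The pole keeps the bias at low frequencies small even when the lengthscale is as short as $1/N$. Limit profiles other than pure powers then become available.

**Theorem 3.8.** *Let $v>0$ and $0<\eta\le v+d/2$.*

1. *We have $e_M(v)\le e_{CH}(v)<1$.*
2. *Let $\underline\alpha\ge0$ satisfy $\eta+2\underline\alpha>d$. The best efficiency of CH priors with $\alpha_n\ge\underline\alpha$ is $e_M(v)$. In particular, there is no gain if $\eta>d$, or if $\alpha_n>d/2+1$.*
3. *If $\eta\le d/2$, then $e_M$ attains its maximum at some $v_0\in(0,\infty)$, and $e_{CH}(v_0)>e_M(v_0)$.*
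4. *There is $c(v,d)>0$ such that $e_{CH}(v)\ge c(v,d)$ for all $\eta\le1/4$.*

Fix $v$ and $d$ and let $\eta\to0$. By part 4 and Theorem 3.7, a Matérn prior of the best smoothness needs at least a constant times $\log(1/\eta)$ as many observations as a tuned CH prior. For $\eta<d/2$, the priors that realize parts 3 and 4 have

$$\alpha=d/2-\eta,\qquad\beta_n\asymp n^{-1/(2\eta+d)},\qquad\sigma_n\asymp\varepsilon_n.$$

## 4. Discussion

In our setting, the constant in (1) can be lowered to $C_*$ and no further, and adaptation costs nothing at this level of precision. Deterministically tuned Matérn and CH priors of fixed smoothness stay strictly above $C_*$. The tail parameter of the CH class has a provable benefit for rough functions. This agrees in direction with the simulations of Fang and Bhadra, although their criteria differ from ours.

We have not decided whether the CH class improves on the Matérn class for $d/2<\eta\le d$. For Matérn or CH priors with a hyperprior on the lengthscale, Theorem 3.2 gives a lower bound, but we have not computed the exact constant. Irregular designs and unknown noise variance are not covered.

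## Appendix A. Proofs of Main Results

For $u\in\mathbb R^n$, put $Uu(\lambda)=n^{-1}\sum_ju_je^{-i\langle\lambda,x_j\rangle}$. This function is periodic with fundamental cell $\Omega_m=[-\pi m,\pi m]^d$, which has $d\bar\lambda$-measure $n$. For any basis $(u_i)$ orthonormal for $\langle\cdot,\cdot\rangle_n$, direct calculation and Parseval's identity give

$$\int_{\Omega_m}|Uu|^2d\bar\lambda=\|u\|_n^2,\qquad\langle T(F)u,u\rangle_n=\int_{\mathbb R^d}F|Uu|^2d\bar\lambda,\qquad\sum_i|Uu_i|^2\equiv1.\tag{6}$$

### A.1. Proof of Lemma 3.1

Fix a small $h\in(0,1/4)$. Call an event *typical* if it fails with probability at most $Ce^{-cD}$, with constants depending only on $g$ and $h$.

Typically $|\theta|^2\le2gD$. The event in the lemma then forces $|w|\le R:=(\sqrt{2g}+\sqrt2)\sqrt D$. If this ball has prior mass zero, we are done. Otherwise, conditioning $\Pi$ on the ball increases the posterior probability of each of its subsets. We may therefore assume that $|w|\le R$ always. Then

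$$\Pi(dw\mid y)=e^{\langle y,w\rangle-|w|^2/2-\ell(y)}\,\Pi(dw),$$

where the log normalizing constant $\ell$ is $R$-Lipschitz.

Put $\Sigma=I+H$, $Q=I-\frac32\Sigma^{-1}$ and $A=(I-2h\Sigma^{-1})^{1/2}$. Let $Y'=AY+\sqrt{2h}\,\xi$, with $\xi$ standard normal and independent of $(\theta,Y,w)$. The pair $(Y,Y')$ is exchangeable. Hence $Y-AY'$ is $N(0,2hI)$ and independent of $Y'$. With $u=w-QY'$, define

$$\Xi=\big\{\langle Y'-Y,w\rangle-\ell(Y')+\ell(Y)\big\}+\big\{\langle u,Y-AY'\rangle-h|u|^2\big\}.$$

We claim that $Ee^\Xi=1$. The exponential of the first bracket changes the conditional law of $w$ given $(Y,Y')$ from $\Pi(\cdot\mid Y)$ to $\Pi(\cdot\mid Y')$. After this change, $Y-AY'$ is independent of $(Y',w)$. The exponential of the second bracket then has mean one, which proves the claim.

By Markov's inequality, typically $\Xi\le h^2D$. Rearranging the definition,

$$\Xi=\langle w,(I-A)Y'\rangle-h|w-QY'|^2-\langle QY',Y-AY'\rangle-\{\ell(Y')-\ell(Y)\}.$$

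Each of the last two terms is typically at most $h^2D$ in absolute value. For the first of them, condition on $Y'$. For the second, apply Gaussian concentration to $\ell(Y)$ and $\ell(Y')$, which have the same mean.

Typically we also have $|Y|\le C_g\sqrt D$ and $|Y'-Y|\le C_g\sqrt{hD}$. Since $\|I-A-h\Sigma^{-1}\|\le Ch^2$, division by $h$ shows that typically

$$|w-QY|^2-\langle w,\Sigma^{-1}Y\rangle\ge-C_g\sqrt h\,D.\tag{7}$$

Now write $\theta=\bar\theta+\zeta$, where $\bar\theta=(I-\Sigma^{-1})Y=QY+\frac12\Sigma^{-1}Y$. The vector $\zeta$ is $N(0,I-\Sigma^{-1})$ and independent of $(Y,w)$. Expanding the square,

$$\begin{aligned}|w-\theta|^2={}&|w-QY|^2-\langle w,\Sigma^{-1}Y\rangle\\&+\langle QY,\Sigma^{-1}Y\rangle+\tfrac14|\Sigma^{-1}Y|^2+|\zeta|^2-2\langle w-\bar\theta,\zeta\rangle.\end{aligned}$$

Conditioning on $(Y,w)$ shows that the last term is typically at most $hD$ in absolute value. The three Gaussian quadratic forms before it are typically within $hD$ of their means. These means add up to

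$$\operatorname{tr}Q+\tfrac14\operatorname{tr}\Sigma^{-1}+\operatorname{tr}(I-\Sigma^{-1})=2D-\tfrac94\operatorname{tr}\Sigma^{-1}.$$

Combine this with (7), and choose $h$ small in terms of $g$ and $\delta$. ∎

### A.2. Proof of Theorem 3.2

Integration gives

$$I_*:=\int_0^1r^{2\eta}\big(\tfrac32r^{-\eta}-1\big)\,d(r^d)=\frac d{2\eta}J_*,\qquad\int_0^1\big(2-\tfrac32r^\eta\big)\,d(r^d)=I_*+J_*.$$

Fix a small $\epsilon>0$, and define $\rho$ by $\omega I_*\rho^{2\eta+d}=L^2/(1+2\epsilon)$. Put

$$G(r)=\big\{\tfrac32(r/\rho)^{-\eta}-1\big\}\mathbf 1\{\epsilon\rho\le r\le\rho\}.$$

Let $W$ be the centered stationary Gaussian field with spectral measure $G(|\lambda|)d\bar\lambda$. Choose $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $\mathcal T$, with $\int\chi^2\le1+\epsilon$. The random truth is

$$f(x)=\varepsilon_n\chi(x)W(Nx).$$

Its covariance matrix on the grid is $H_n=T(F_n)$, where $F_n(\lambda)=G(|\lambda|/N)$.

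*The truth lies in $\mathcal W_n$.* By dominated convergence,

$$E\|f\|_{H^\eta}^2=\frac1n\iint(1+|\lambda+\mu|^2)^\eta|\hat\chi(\mu)|^2F_n(\lambda)\,d\bar\mu\,d\bar\lambda\longrightarrow\omega\|\chi\|_2^2\int r^{2\eta}G\,d(r^d)<L^2.$$

Multiplication by $\chi$ is bounded on $H^\eta$. The covariance operator of $f$ in $H^\eta$ therefore has norm at most

$$Cn^{-1}\sup_\lambda(1+|\lambda|^2)^\eta F_n(\lambda)=O(N^{-d}).$$

The variance of $\|f\|_{H^\eta}^2$ is at most twice this norm times the mean, so it tends to zero.

The field $W$ is smooth. By Gaussian concentration and a union bound over unit cubes, each derivative of $W$ has supremum $O_P(\sqrt{\log n})$ on $N\operatorname{supp}\chi$. Thus the derivatives of $f$ of order $j$ are uniformly $O_P(N^{j-\eta}\sqrt{\log n})$. Interpolation between consecutive orders gives $\|f\|_{C^\eta}=O_P(\sqrt{\log n})$. Hence $P(f\in\mathcal W_n)\to1$.

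*Reduction to Lemma 3.1.* Let $\Phi_0(a)=\big(2-\frac9{4(1+a)}\big)_+$, which is positive exactly when $a>1/8$. The nonzero values of $G$ are at least $1/2$. Apply Lemma B.2 to a smooth nondecreasing function between $0$ and $\Phi_0$ that agrees with $\Phi_0$ on $[1/2,\infty)$. This gives

$$\liminf_nN^{-d}\operatorname{tr}\Phi_0(H_n)\ge\omega\rho^d(I_*+J_*-2\epsilon^d).$$

As $\epsilon\to0$, $\rho$ tends to some $\rho_0$, and the right side tends to $L^2\rho_0^{-2\eta}+\omega J_*\rho_0^d\ge C_*$. Fix $\epsilon$ so that the right side exceeds $M^2$.

Let $\mathcal E$ be the span of the eigenvectors of $H_n$ with eigenvalue above $1/8$. Its dimension satisfies $\frac12\operatorname{tr}\Phi_0(H_n)\le D\le8\operatorname{tr}H_n$, so $D\asymp N^d$. By (6), $\|H_n\|\le\sup G$ for large $n$.

The component $Y_\perp$ of the data orthogonal to $\mathcal E$ is independent of the $\mathcal E$-components of the truth and the noise. Given $Y_\perp$, the projection of a posterior draw on $\mathcal E$ is itself a posterior draw for the model on $\mathcal E$. The relevant prior is the projection of the finite measure $e^{-|Y_\perp-w_\perp|^2/2}\Pi(dw)$, normalized.

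Lemma 3.1 is uniform over priors, so it applies conditionally on $Y_\perp$. It yields

$$P\big(n\|w-f\|_n^2\le M^2N^d\big)\le Ce^{-cN^d}.$$

Conditioning on $\{f\in\mathcal W_n\}$ proves the first claim. The second follows by letting $M\uparrow\sqrt{C_*}$. ∎

### A.3. Proof of Lemma 3.3

Put $z=1-q$ and $x=|y|^2/k$. The posterior density of $z$ on $(0,1)$ is proportional to $e^{-\varphi(z)}$, where

$$\varphi(z)=-\tfrac{3k}4\log z+\tfrac{kx}2z.$$

Its mode is $z_*=\kappa(x)$, with $\kappa(x)=\min\{1,3/(2x)\}$. Also $1-q_0=\kappa(1+a)$. Given $(q,y)$, a posterior draw is $qy+\sqrt q\,\xi$. Hence $\Delta=(q-q_0)y+(\sqrt q-\sqrt{q_0})\xi$, and

$$E|\Delta|^2\le kE\{x(q-q_0)^2\}+kE|q-q_0|.\tag{8}$$

Since $\varphi''\ge3k/4$, we have $(z-z_*)\varphi'(z)\ge\frac{3k}4(z-z_*)^2$. Integration by parts gives $E\{(z-z_*)\varphi'(z)\mid y\}\le1$. Therefore $E\{(z-z_*)^2\mid y\}\le4/(3k)$.

If $x>8$, then $z$ is a gamma variable of shape $3k/4+1$ and rate $kx/2$, conditioned on an event of probability at least $1/2$. In that case $E\{(z-z_*)^2\mid y\}\le C/(kx^2)$. The two bounds together give $kE\{(1+x)(z-z_*)^2\}\le C$.

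Next, $Ex=1+a$ and $\operatorname{var}x=(2+4a)/k$, while

$$|\kappa(x)-\kappa(1+a)|\le\frac{C|x-1-a|}{(1+x)(1+a)}.$$

It follows that $kE\{(1+x)(q-q_0)^2\}\le C$. By (8) and the Cauchy–Schwarz inequality, $E|\Delta|^2\le C\sqrt k$.

Finally, let $a\le1/4$, so that $q_0=0$. Chebyshev's inequality gives $P(x>11/8)\le192/k$. When $x\le11/8$, the log posterior density of $q$ has derivative at most $-k/16$, so $E(q\mid y)\le16/k$. Both terms in (8) are then bounded. ∎

### A.4. Proof of Theorem 3.4

*Step 1: the coefficients of the truth.* The $e_j$ are eigenvectors of $K_0=T(F)$, where $F=(1+|\lambda|^2)^{-b}$. Denote the eigenvalues by $\kappa_1\ge\dots\ge\kappa_n>0$.

We use two operator inequalities for exponents $0<a\le1$. The map $A\mapsto A^a$ preserves the order of positive operators (Löwner–Heinz). Also $U^*A^aU\preceq(U^*AU)^a$ for a contraction $U$ and a bounded positive operator $A$ (Hansen, 1980). View $U$ as an isometry into $L^2(\Omega_m,d\bar\lambda)$. The matrix $S$ of Lemma B.1 then satisfies

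$$S=U^*F^{\eta/b}U\preceq(U^*FU)^{\eta/b}\preceq K_0^{\eta/b}.$$

Apply that lemma with $u=K_0^{-\eta/b}\tilde w$. The coefficient vectors $\theta_0$ of $w_0$ and $\tilde\theta$ of $\tilde w$ obey

$$|\theta_0-\tilde\theta|^2=o(N^d),\qquad\sum_j\kappa_j^{-\eta/b}\tilde\theta_j^2\le nL^2,\tag{9}$$

uniformly over $\mathcal W_n$.

Apply Lemma B.2 to $N^pK_0$, using smooth approximations of step functions. For each $r>0$, the number of $j$ with $N^p\kappa_j>r^{-p}$ is $(\omega r^d+o(1))N^d$. Put $r_j=\{j/(\omega N^d)\}^{1/d}$. By monotonicity,

$$\kappa_j^{\eta/b}=(1+o(1))(Nr_j)^{-2\eta}\tag{10}$$

uniformly for $r_j$ in compact subsets of $(0,\infty)$.

*Step 2: the oracle risk.* Let block $l$ have size $k_l$ and true coefficients $\theta_{0,l}$. Put $a_l=|\theta_{0,l}|^2/k_l$ and $\mathcal O=\sum_lk_l\Phi(a_l)$.

Fix $0<\epsilon<\rho$. Take $q_l=1$ if $r_{j_l}<\epsilon$, and $q_l=q_*(r_{j_l}/\rho)$ otherwise. By (10) and the monotonicity of $\kappa_j$,

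$$(1-q_l)^2\kappa_j^{\eta/b}\le(1+o(1))(N\rho)^{-2\eta}$$

uniformly over $l$ and over $j$ in block $l$. Now (9) and a Riemann sum give

$$\begin{aligned}\mathcal O&\le\sum_l\big\{(1-q_l)^2|\theta_{0,l}|^2+k_l(q_l+q_l^2)\big\}\\&\le N^d\big\{L^2\rho^{-2\eta}+\omega J_*\rho^d+2\omega\epsilon^d+o(1)\big\}.\end{aligned}$$

Optimizing $\rho$ and letting $\epsilon\to0$, we obtain $\mathcal O\le(C_*+o(1))N^d$ uniformly over $\mathcal W_n$. The same calculation with $q_l^2$ in place of $q_l+q_l^2$ shows that a linear estimator has maximal risk at most $(\mathcal C(J_P)+o(1))\varepsilon_n^2$ over $\mathcal W_n$.

*Step 3: the posterior.* The coordinates $y_j=\sqrt n\langle Y,e_j\rangle_n$ are independent $N(\theta_{0j},1)$ variables. By Lemma 3.3, a posterior draw satisfies $\theta-\theta_0=\zeta+\Delta$. Here $\zeta$ is Gaussian, has covariance at most $2I$, and satisfies $E|\zeta|^2=\mathcal O$.

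Since $\Phi(1/4)=1/4$, any block with $a_l>1/4$ has $k_l\le4\mathcal O$. Hence

$$E|\Delta|^2\le C(1+\sqrt{\mathcal O})\log^2n=o(N^d).$$

Minkowski's inequality gives $R_n(\Pi_n^*)\le(C_*+o(1))\varepsilon_n^2$, and Theorem 3.2 gives the reverse inequality. Gaussian concentration gives $|\zeta|\le\sqrt{\mathcal O}+O_P(1)$ uniformly in $w_0$, which proves the contraction statement. ∎

### A.5. Proof of Lemma 3.5

*The trace term.* For $\lambda\in\Omega_m$, let $F_n^{\rm al}(\lambda)=\sum_{l\in\mathbb Z^d\setminus\{0\}}F_n(\lambda+2\pi ml)$. Apply Jensen's inequality to the probability measure $|Uu_i|^2d\bar\lambda$ on $\Omega_m$, for each unit eigenvector $u_i$ of $K$. Summing and using (6),

$$\operatorname{tr}\psi(K)\ge\int_{\Omega_m}\psi(F_n+F_n^{\rm al})\,d\bar\lambda.\tag{11}$$

The left side is $O(N^d)$ by (3). Since $G_n$ is decreasing, it follows that $G_n(r)$ is bounded for some large fixed $r$.

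The function $\log G_n$ is $p$-Lipschitz in $\log r$. Thus a subsequence of $G_n$ converges locally uniformly to a finite $G$, which is either positive or identically zero. Fatou's lemma gives

$$\liminf_nN^{-d}\operatorname{tr}\psi(K)\ge\omega V(G).$$

For $l\ne0$ we have $|\lambda+2\pi ml|\asymp m|l|$ on $\Omega_m$. The same Lipschitz property therefore gives $\sup F_n^{\rm al}\le C\inf F_n^{\rm al}$. By (11), $n\psi(\inf F_n^{\rm al})=O(N^d)$. Hence $\sup F_n^{\rm al}\to0$.

*The bias term.* Fix $r_0>0$ and an integer $k\ge b$. Take a smooth $\chi$ with compact support in the interior of $\mathcal T$ and $\|\chi\|_2=1$. Let $\mathbf e$ be the first coordinate vector, and put

$$\lambda_0=r_0N\mathbf e,\qquad D_mf=m\{f(\cdot+\mathbf e/m)-f\},\qquad f=(D_m/|\lambda_0|)^k\{\sqrt2\,\chi\cos\langle\lambda_0,\cdot\rangle\}.$$

For large $m$, the support of $f$ lies in the interior of $\mathcal T$. The Fourier multiplier $\mathsf m$ of $D_m/|\lambda_0|$ is periodic and satisfies $|\mathsf m(\lambda)|\le|\lambda|/|\lambda_0|$. Also $|\mathsf m(\pm\lambda_0+\mu)|\to1$ for fixed $\mu$. By Poisson summation, uniformly on $\Omega_m$ and for every $j$,

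$$Uf(\lambda)=\mathsf m(\lambda)^k\Big\{\frac{\hat\chi(\lambda-\lambda_0)+\hat\chi(\lambda+\lambda_0)}{\sqrt2}+O(m^{-j})\Big\}.$$

Since $2k\ge p$, we have $|\mathsf m|^{2k}F_n\le C(1+|\lambda|/N)^{2k}$. Dominated convergence now gives

$$\|f\|_n\to1,\qquad\langle Kf,f\rangle_n\to G(r_0),\qquad\|f\|_{H^\eta}\sim(r_0N)^\eta.$$

Moreover $\|f\|_{C^\eta}=O(N^\eta)$, so $w_0=Lf/\|f\|_{H^\eta}$ lies in $\mathcal W_n$ for large $n$. Jensen's inequality for the convex function $(1+x)^{-2}$ yields

$$\liminf_n\varepsilon_n^{-2}\|(I+K)^{-1}w_0\|_n^2\ge\frac{L^2r_0^{-2\eta}}{(1+G(r_0))^2}.$$

As $r_0$ is arbitrary, $\bar R\ge L^2B(G)^2+\omega V(G)$. This excludes $G\equiv0$ and gives $\bar R\ge\mathcal C(J(G))$.

Repeat the calculation with $f=D_m^k\chi$. Its Sobolev and Hölder norms are bounded, and $\|f\|_n\to\|\partial_1^k\chi\|_2>0$. The bound $F_n(\lambda)\le G_n(1/N)\max(1,|\lambda|^{-p})$ gives

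$$\langle Kf,f\rangle_n\le CG_n(1/N)+o(1).$$

The maximal bias is therefore at least $c/\{1+G_n(1/N)\}$. It is also $O(N^{-\eta})$, and $G_n(1)$ is bounded. The last assertion follows. ∎

### A.6. Proof of Lemma 3.6

By the definition of $B=B(G)$, the concave function $g$ lies below the convex function $B^2(1+x)^2$ on $(0,\infty)$. An affine function therefore separates them:

$$g(x)\le a_0+a_1x\le B^2(1+x)^2.$$

Since $g$ is positive and unbounded, $a_0\ge0$ and $a_1>0$. By (6) and (5) with $a=a_1$,

$$N^{2\eta}S\preceq(1+o(1))(a_0I+a_1K)\preceq(1+o(1))B^2(I+K)^2.$$

Apply Lemma B.1 with $u=(I+K)^{-2}\tilde w$. It gives $\|(I+K)^{-1}\tilde w\|_n\le(LB+o(1))\varepsilon_n$, and the same bound follows for $w_0$. Lemma B.2 gives $N^{-d}\operatorname{tr}\psi(K)\to\omega V(G)$. Now use (3).

The sufficient condition for (5) follows from the inequality $g(cx)\ge cg(x)$ for $0<c\le1$. ∎

### A.7. Proof of Theorem 3.7

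For $G=r^{-p}$, put $q=G/(1+G)$. Then $r^{-\eta}/(1+G)=q^t(1-q)^{1-t}$, which has its unique maximum at $q=t$. Beta integrals give

$$\int q\,d(r^d)=\frac{\pi s}{\sin\pi s},\qquad\int q^2\,d(r^d)=\frac{(1-s)\pi s}{\sin\pi s}.$$

By dilation invariance, $J(\tau r^{-p})=J_v$ for all $\tau>0$.

For a Matérn prior, $G_n(1/N)/G_n(1)\le(1+1/X_n)^b$. Along the subsequence in Lemma 3.5 this forces $X_n\to0$. The limit profile is then $\tau r^{-p}$, and so $e_M(v)\le J_*/J_v$.

For attainment, take $\tau_n=\tau$ and $X_n=N^{-2}$. Lemma 3.6 applies with $g(x)=(x/\tau)^{\eta/b}$, which is concave because $\eta\le b$. Optimizing $\tau$ gives efficiency $J_*/J_v$. The inequality $J_v>J_*$ is a case of (12) below.

Suppose that $v\ge\eta$. The stated choice of $\phi$ makes $\tau_n$ a constant, which takes any prescribed value for a suitable $c$. It also gives $X_n\asymp N^{-2\eta/v}$. We check (5) in two ranges. For $r^2\ge\sqrt{X_n}$,

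$$g(G_n(r))=(r^2+X_n)^{-\eta}\ge(1-o(1))r^{-2\eta}.$$

For $r^2<\sqrt{X_n}$, uniformly,

$$(r^2+N^{-2})^\eta G_n(r)\ge\tau2^{-b}\min\{r^{2\eta-2b},N^{-2\eta}X_n^{-b}\}\to\infty.$$

Thus (5) holds, and this rescaling also attains $e_M(v)$.

Finally let $y=\eta/d\le1/2$, so that $t=sy$. Use the elementary bounds

$$s^s\ge e^{-1/e},\qquad(1-t)^{1-t}\ge e^{-t},\qquad\frac{\pi s}{\sin\pi s}\ge\frac1{1-s^2},\qquad e^x\ge ex.$$

They give

$$J_v\ge\frac{e^{-1-1/e}}2\,y\,\frac{y^{-(1-s)}}{1-s}\ge\frac{e^{-1/e}}2\,y\log\frac1y.$$

Since $J_*\le2y$, the last claim follows. ∎

### A.8. Proof of Theorem 3.8

*Part 1.* Let $G$ be a limit from Lemma 3.5, dilated so that $B(G)=1$. Then $G/(1+G)\ge q_*$, and in particular $G(2^{-1/\eta})\ge1$. Since $r^pG(r)$ is nondecreasing,

$$J(G)=V(G)\ge J_*+\int_1^\infty\psi\big((2^{1/\eta}r)^{-p}\big)\,d(r^d).\tag{12}$$

The integral is positive and does not depend on $G$. Hence $e_{CH}(v)<1$.

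For any sequence $\alpha_n$, choose the other parameters so that $\tau_n=\tau$ and $EX_n=N^{-2}$. Then $G_n\to\tau r^{-p}$, and Jensen's inequality gives $G_n(r)\ge\tau(r^2+N^{-2})^{-b}$. By Lemma 3.6, the best $\tau$ gives efficiency at least $e_M(v)$.

*Part 2.* It suffices to show that $EX_n\to0$ along the subsequence in Lemma 3.5, because the limit profile is then a pure power. Suppose instead that $EX_n\ge\epsilon>0$ along a further subsequence. The hypothesis allows us to choose $a$ with

$$b-\eta/2<a<\min(b,v+\underline\alpha).$$

The density of $X_n$, divided by $x^{a-1}$, is increasing for $x\le\{1-a/(v+\alpha_n)\}EX_n$. It is therefore increasing on a fixed interval $(0,x_0]$, with $x_0\le1$.

Tilt the law of $X_n$ by $(1+x)^{-b}$. The tilted law has mass at most one on $[x_0/2,x_0]$, so its density is at most $Cx^{a-1}$ on $(0,x_0/2]$. The ratio $G_n(1/N)/G_n(1)$ is the tilted mean of $\{(1+x)/(N^{-2}+x)\}^b$. Hence

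$$\frac{G_n(1/N)}{G_n(1)}\le C+C\int_0^1\frac{x^{a-1}\,dx}{(N^{-2}+x)^b}\le CN^{2(b-a)}=o(N^\eta).$$

This contradicts Lemma 3.5.

*Attainable profiles for parts 3 and 4.* Let $\eta\le d/2$, and let $X$ be gamma with shape $b-\eta$ and scale one. For $\delta\ge0$ put

$$G^\delta(r)=E(r^2+\delta X)^{-b}=\frac1{\Gamma(b)}\int_0^\infty e^{-ur^2}u^{\eta-1}k_\delta(u)\,du,\qquad k_\delta(u)=\Big(\frac u{1+\delta u}\Big)^{b-\eta}.$$

As a function of $y=r^{-2\eta}$, this profile has derivative

$$\frac1{\eta\Gamma(b)}\int_0^\infty e^{-u}u^\eta k_\delta(uy^{1/\eta})\,du,$$

which is positive and increasing in $y$. So $G^\delta$ is convex in $y$ and vanishes as $y\to0$. Its inverse is a concave function $g$, as required in Lemma 3.6.

Let $\delta>0$. If $\eta<d/2$, then $G^\delta$ is the CH profile with $\alpha=d/2-\eta$, and (5) holds by monotonicity.

If $\eta=d/2$, take $\alpha_n=1/n$. This inserts the factor $(1+\delta u)^{-1/n}$ in the integral defining $G^\delta$. Under the probability density proportional to the original integrand, $u$ has mean at most $b/r^2$. Jensen's inequality then gives

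$$G_n(r)\ge(1+\delta bN^2)^{-1/n}G^\delta(r)\qquad(r\ge1/N).$$

Together with monotonicity, this verifies the sufficient condition for (5).

The same arguments apply to multiples and dilations of $G^\delta$. Therefore

$$e_{CH}(v)\ge J_*/J(\tau G^\delta)\qquad\text{for all }\tau,\delta>0.\tag{13}$$

*Part 3.* As $s\uparrow1$, $J_v\to\infty$. As $s\downarrow0$, $\log J_v=\log2+s\log s+O(s)$, which approaches $\log2$ from below. Thus $J_v$ has an interior minimizer $v_0$. Fix $v=v_0$ and let $q=(1+r^p)^{-1}$. Define $r_0$ by $q(r_0)=t$, and put

$$d\nu=\frac{(1+2q)q(1-q)}{sV(G^0)}\,d(r^d).$$

Differentiating $V(\tau G^0)=\tau^sV(G^0)$ at $\tau=1$ shows that $\nu$ is a probability measure.

For the family $r^{-p}$ we have $\partial_p\log B=t\log r_0$ and $\partial_p\log V=-s\int\log r\,d\nu$. Since $td/\eta=s$, stationarity at $v_0$ means that $\int\log r\,d\nu=\log r_0$. The strict form of Jensen's inequality gives

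$$\int r^{-2}\,d\nu>r_0^{-2}.\tag{14}$$

Now vary $\delta$. At $\delta=0$ we have $\partial_\delta\log G^\delta=-c_0r^{-2}$, where $c_0=b(b-\eta)$. Since $G^\delta\le G^0$, Fatou's lemma gives

$$\limsup_{\delta\downarrow0}\delta^{-1}\log\frac{V(G^\delta)}{V(G^0)}\le-sc_0\int r^{-2}\,d\nu.$$

For $r,\delta\le1$, convexity in $y$ gives $G^\delta(r)\ge G^1(1)r^{-2\eta}$. It follows that

$$\frac{r^{-\eta}}{1+G^\delta(r)}\le C\min(r^\eta,r^{-\eta})\qquad(r>0,\ \delta\le1).$$

The maximizers defining $B(G^\delta)$ therefore stay in a compact set and converge to the unique maximizer $r_0$. Consequently

$$\delta^{-1}\log\frac{B(G^\delta)}{B(G^0)}\to tc_0r_0^{-2}.$$

Combining the two limits with (14),

$$\limsup_{\delta\downarrow0}\delta^{-1}\log\frac{J(G^\delta)}{J_{v_0}}\le sc_0\Big(r_0^{-2}-\int r^{-2}\,d\nu\Big)<0.$$

Part 3 follows from (13).

*Part 4.* Let $\eta\le1/4$ and $G=\{\Gamma(b)/\Gamma(\eta)\}G^1$. Constants below depend only on $v$ and $d$. Since $1-k_1(u)\le\min(1,b/u)$,

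$$r^{-2\eta}-G(r)\le\frac1{\Gamma(\eta)}\int_0^\infty u^{\eta-1}\{1-k_1(u)\}\,du\le\frac1{\Gamma(\eta)}\Big(\frac1\eta+\frac b{1-\eta}\Big)\le1+C\eta.$$

Thus $r^{-2\eta}\le(1+C\eta)(1+G)^2$, and $B(G)^{d/\eta}$ is bounded. Also $\psi(x)\le2x$, so

$$V(G)\le2\int G\,d(r^d)=\frac{2\Gamma(d/2+1)\Gamma(v)\Gamma(d/2-\eta)}{\Gamma(\eta)\Gamma(b-\eta)}\le C\eta.$$

Since $J_*\ge\eta/(\eta+d)$, the claim follows from (13). ∎

## Appendix B. Ancillary Results

**Lemma B.1.** *Let $S=T\big((1+|\lambda|^2)^{-\eta}\mathbf 1_{\Omega_m}\big)$. For each $w_0\in\mathcal W_n$ there is $\tilde w$ with $\|w_0-\tilde w\|_n=o(\varepsilon_n)$, uniformly in $w_0$, such that*

$$\langle\tilde w,u\rangle_n^2\le L^2\langle Su,u\rangle_n\qquad\text{for all }u\in\mathbb R^n.$$

*Proof.* Let $f$ extend $w_0$ as in the definition of $\mathcal W_n$. Take a smooth even function $\vartheta$ with values in $[0,1]$, supported in the unit ball and equal to one near zero. Let $\tilde w$ have Fourier transform $\vartheta(\lambda/m)\hat f(\lambda)$.

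The associated convolution kernel has integral one and vanishing moments of all positive orders. Taylor's theorem gives $\|f-\tilde w\|_\infty\le Cm^{-\eta}\log n=o(\varepsilon_n)$. For the second claim, apply the Cauchy–Schwarz inequality to

$$\langle\tilde w,u\rangle_n=\int_{\Omega_m}\vartheta(\lambda/m)\hat f\,\overline{Uu}\,d\bar\lambda.\qquad∎$$

The next lemma is a limit theorem of Szegő type. Its central step is the second-order trace estimate of Laptev and Safarov (1996). We give the proof because our symbols vary with $n$ and may have poles.

**Lemma B.2.** *Let $F_n(\lambda)=G_n(|\lambda|/N)$ be integrable, where $G_n\to G$ pointwise and $0\le G_n(r)\le Cr^{-p}$ for some $p>d$. Let $\varphi$ be bounded and nondecreasing on $[0,\infty)$, with two bounded continuous derivatives and $\varphi(0)=0$. Then*

$$N^{-d}\operatorname{tr}\varphi(T(F_n))\to\omega\int_0^\infty\varphi(G(r))\,d(r^d).$$

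*Proof.* Split $F_n=F^-+F^0+F^+$ according as $|\lambda|/N$ is below $\epsilon$, in $[\epsilon,1/\epsilon]$, or above $1/\epsilon$.

For large $n$, the differences of points in the support of $F^0$ lie in $\Omega_m$. Each eigenvalue of $T(F^0)$ is the mean of $F^0$ under the probability measure $|Uu_i|^2d\bar\lambda$ on $\Omega_m$, where $u_i$ is its unit eigenvector. Expand $\varphi$ to second order about that mean and sum over $i$. By (6),

$$\begin{aligned}\Big|\operatorname{tr}\varphi(T(F^0))-\int\varphi(F^0)\,d\bar\lambda\Big|&\le C\Big\{\int(F^0)^2d\bar\lambda-\operatorname{tr}T(F^0)^2\Big\}\\&=\frac C2\int_{\Omega_m}\|F^0-F^0(\cdot+\mu)\|_{L^2(d\bar\lambda)}^2\,|U\mathbf 1(\mu)|^2\,d\bar\mu.\end{aligned}$$

On $\Omega_m$ we have $|U\mathbf 1(\mu)|^2\le\prod_i\min(1,\pi^2/\mu_i^2)$, which is integrable. The functions $F^0(N\cdot)$ converge in $L^2$. Continuity of translations and dominated convergence show that the last display is $o(N^d)$.

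For the high frequencies, $\operatorname{tr}T(F^+)=\int F^+d\bar\lambda\le C\epsilon^{p-d}N^d$.

For the low frequencies, let $k=\lceil2e\sqrt d\,\epsilon N\rceil$. Suppose that $\|u\|_n=1$ and that $u$ is orthogonal to all polynomials of degree less than $k$. Taylor's theorem gives

$$|Uu(\lambda)|\le\frac{(\sqrt d\,|\lambda|)^k}{k!}\le\Big(\frac{|\lambda|}{2\epsilon N}\Big)^k.$$

Hence $\langle T(F^-)u,u\rangle_n\le C_\epsilon N^d4^{-k}=o(1/n)$ for all unit vectors in a subspace of codimension at most $k^d$.

The min–max principle, together with the boundedness and Lipschitz continuity of $\varphi$, now yields

$$0\le\operatorname{tr}\varphi(T(F_n))-\operatorname{tr}\varphi(T(F^0))\le C(\epsilon^d+\epsilon^{p-d})N^d+o(N^d).$$

Let $n\to\infty$ and then $\epsilon\to0$. ∎
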